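# Common Limits of the Nelder–Mead Vertex Values Beyond Convex Functions of Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galántai proved that the function values at the Nelder–Mead vertices have a common limit if f is convex and bounded below on ℝ². He asked whether convexity can be relaxed and whether the dimension can be raised. We give results in both directions for the standard coefficients and non-degenerate initial simplices. For an arbitrary continuous function on ℝ², distinct finite limits can arise in only one way, and only from a null set of initial triangles. For continuous quasiconvex functions that are bounded below, a common limit exists for every initial simplex if n = 2, and for almost every one if n = 3. If f is also strictly quasiconvex, it exists for almost every initial simplex when n = 4. In every dimension, it exists for all initial simplices if f belongs to a dense G_δ set of convex functions.

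## 1. Introduction

The simplex algorithm of Nelder and Mead [1] is a standard derivative-free method for the problem

$$f(x)\to\min\qquad(f:\mathbb R^n\to\mathbb R).$$

It need not find a minimizer, even if f is strictly convex (McKinnon [2]). Wright [3] asked the more basic question of whether the function values at all vertices tend to the same limit.

Lagarias, Reeds, Wright and Wright [4] proved that they do if n = 2 and f is strictly convex with bounded level sets. The strongest published result of this type known to us is due to Galántai [5,6]. It assumes that n = 2 and that f is convex and bounded below. For such functions in higher dimensions, he showed that the two largest limits agree. For nonconvex functions, he gave examples with distinct limits [7]. Two questions are left open in [6]:

(a) How far can the convexity assumption be relaxed? In particular, is quasiconvexity enough?

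(b) Can the theorem be extended to n > 2?

Assume that f is continuous and that the initial simplex is non-degenerate. For question (a), we prove the following.

- Let n = 2, with no convexity assumption. If the vertex values have finite limits that are not all equal, then two vertices are eventually fixed and the third contracts to their midpoint. This happens only for a null set of initial triangles (Theorem 2). Neither the null set nor the assumption that the limits exist can be omitted.
- If f is quasiconvex and bounded below, then the three largest limits agree for every n ≥ 2 and every initial simplex (Theorem 3). In the plane, continuous quasiconvex functions therefore behave like convex ones.

Our answer to question (b) is partial.

- If f is quasiconvex and bounded below, then the four largest limits agree for almost every initial simplex (n ≥ 3). Under strict quasiconvexity, the five largest do (n ≥ 4). This gives a common limit in dimensions three and four, respectively (Theorem 4).
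- In every dimension, a typical convex function in the sense of Baire gives a common limit for every initial simplex (Theorem 5).

Section 2 defines the method, and Section 3 studies its transformation matrices. Sections 4 and 5 deal with question (a), and Section 6 with question (b). We end with some open questions.

## 2. The Nelder–Mead Method

Let n ≥ 2 and N = n(n+1). The simplex of iteration k is a matrix $S^{(k)}\in\mathbb R^{n\times(n+1)}\cong\mathbb R^N$, whose columns $x_1,\dots,x_{n+1}$ are the vertices. We always assume that $S^{(0)}$ is non-degenerate, that is, its columns are affinely independent. The terms "null" and "almost every" refer to Lebesgue measure.

We do not reorder the columns, but we do sort their function values:

$$f_1^{(k)}\le\dots\le f_{n+1}^{(k)}.$$

In each iteration, choose a worst vertex $x_h$ and put

$$x_c=\frac1n\sum_{i\ne h}x_i,\qquad x(\alpha)=x_c+\alpha(x_c-x_h).$$

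The trial points are $x_r=x(1)$, $x_e=x(2)$, $x_{oc}=x(\tfrac12)$ and $x_{ic}=x(-\tfrac12)$. Their values are $f_r,f_e,f_{oc},f_{ic}$. One of the following steps is taken.

1. If $f_r<f_1^{(k)}$, replace $x_h$ by $x_e$ when $f_e<f_r$ (expansion), and by $x_r$ otherwise.
2. If $f_1^{(k)}\le f_r<f_n^{(k)}$, replace $x_h$ by $x_r$ (reflection).
3. If $f_n^{(k)}\le f_r<f_{n+1}^{(k)}$ and $f_{oc}\le f_r$, replace $x_h$ by $x_{oc}$ (outside contraction).
4. If $f_r\ge f_{n+1}^{(k)}$ and $f_{ic}<f_{n+1}^{(k)}$, replace $x_h$ by $x_{ic}$ (inside contraction).
5. Otherwise, move every vertex halfway towards a best vertex (shrink).

A *run* is an infinite sequence generated by these rules, with ties broken arbitrarily. This covers both the original and the ordered algorithm of [6]. The word "reflection" will always mean step 2.

Our proofs use only one property of step 1: its accepted value is below $f_1^{(k)}$. Hence the theorems also hold for the restricted method of Lagarias, Poonen and Wright [8], which never expands.

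In a nonshrink step, the accepted value is strictly smaller than the discarded one. After a reflection, the new vertex is not a worst vertex.

## 3. Matrix Representation and Its Properties

We use the matrix form of [6,7]. Each step multiplies $S^{(k)}$ on the right by one of finitely many nonsingular matrices. Since there are only countably many finite products, we have the following principle.

**(P)** If $\mathcal N\subset\mathbb R^N$ is null, then the initial simplices from which some run enters $\mathcal N$ form a null set.

Define $W(S)=\sum_{i<j}\|x_i-x_j\|^2$.

**Lemma 1.** *A reflection preserves W. A contraction decreases it by $\frac{3n}4\|x_h-x_c\|^2$. A shrink divides it by 4.*

**Proof.** The last claim is clear. The others follow from $x_h=x(-1)$ and

$$\sum_{i\ne h}\|x_i-x(\alpha)\|^2=\sum_{i\ne h}\|x_i-x_c\|^2+n\alpha^2\|x_h-x_c\|^2.\qquad\square$$

Let $e_1,\dots,e_{n+1}$ be the unit vectors of $\mathbb R^{n+1}$, and let e be their sum. Reflecting column j replaces S by $ST_j$, where

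$$T_je_i=e_i\quad(i\ne j),\qquad T_je_j=\tfrac2n(e-e_j)-e_j.$$

The points $e_i$ form a regular simplex in the hyperplane $H=\{z:e^Tz=1\}$. On H, the matrix $T_j$ acts as the orthogonal reflection in the facet opposite $e_j$. If S is non-degenerate, then $z\mapsto Sz$ is an affine bijection from H to $\mathbb R^n$.

For a proper subset J of $\{1,\dots,n+1\}$, let $G_J$ be the group of matrices that act as isometries of H and fix every $e_i$ with $i\notin J$. These points span an affine subspace of codimension |J| in H. Therefore

$$G_J\cong O(|J|),\qquad \dim G_J=\tfrac12|J|(|J|-1).\tag{1}$$

This compact group contains $T_j$ for all $j\in J$.

A finite or infinite word $i_1i_2\cdots$ in the column indices is *reduced* if adjacent letters differ. For a nonempty reduced word $w=i_1\cdots i_s$, put

$$T_w=T_{i_1}\cdots T_{i_s},\qquad z(w)=T_we_{i_s}.$$

Thus $Sz(w)$ is the last vertex created by the reflections listed in w. For the empty word, $T_w=I$.

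The next lemma uses the classical leading coefficient argument that a chain of regular tetrahedra cannot close. That theorem is due to Świerczkowski, and the argument to Dekker and Mason (see [9]).

**Lemma 2.** *Let n ≥ 3. The points z(w) are rational, pairwise distinct and different from all $e_i$. In particular, $T_w\ne I$ for nonempty reduced w. Coordinate $i_1$ of z(w) differs from all its other coordinates.*

**Proof.** Put t = 2/n. We claim that z(w) is a polynomial in t of degree s with integer vector coefficients and leading coefficient $e-e_{i_1}$. This holds for s = 1.

For s ≥ 2, let $w'=i_1\cdots i_{s-1}$. Column $i_{s-1}$ of $T_{w'}$ is z(w′), and its other columns have degree at most s − 2. The vector z(w) is t times the sum of the columns other than $i_s$, minus column $i_s$. Since $i_s\ne i_{s-1}$, the claim follows by induction.

Let q ≥ 2 be the denominator of t in lowest terms. Each coordinate other than $i_1$ is monic of degree s, so its denominator is exactly $q^s$. The denominator of coordinate $i_1$ divides $q^{s-1}$. Hence z(w) is not a unit vector, and it determines s and $i_1$. Since $T_{i_1}z(w)=z(i_2\cdots i_s)$ for s ≥ 2, it determines w. □

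## 4. Convergence of the Function Values Without Convexity

We write $f_i^*=\lim_k f_i^{(k)}$ when this limit exists and is finite. We first recall two known results.

**Lemma 3** ([4,5,6]). *If f is bounded below, and either f is quasiconvex or only finitely many shrinks occur, then all limits $f_i^*$ exist.*

Indeed, in both cases the value of each column is eventually nonincreasing.

**Theorem 1** (Theorems 3 and 4 of [6]). *If f is convex and bounded below on ℝ², then $f_1^*=f_2^*=f_3^*$.*

**Definition 1.** A run is *split* if all limits $f_i^*$ exist and $f_1^*<f_{n+1}^*$. For a split run, we put $L=f_{n+1}^*$ and denote by J the set of columns that change infinitely often. A split run *collapses* if |J| = 1.

The next lemma builds on the observation of [4] that a gap between the limits freezes the better vertices.

**Lemma 4.** *Let f be continuous on ℝⁿ. In a split run, the following hold from some iteration on.*

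(i) *Only reflections and contractions occur, and the simplices are bounded.*

(ii) *The vertices with values below L are fixed, and there is at least one of them.*

(iii) *Only the columns in J change. Their values exceed L and tend to L.*

*If there are infinitely many contractions, then $x_h-x_c\to0$ along them.*

**Proof.** Let ℓ be the largest index with $f_\ell^*<L$, and choose M with $f_\ell^*<M<L$. For large k, exactly ℓ vertices have values below M. Call them *low*. The worst vertex is not low, so step 1 would increase the number of low vertices. Hence step 1 eventually stops occurring, and W is then nonincreasing.

Suppose that there are infinitely many shrinks. The simplices between the jth shrink and the next have diameter $O(2^{-j})$ by Lemma 1, and they share their low vertices. A shrink also keeps one vertex. Thus all vertices converge to one point. By continuity, the run is not split, a contradiction.

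After the last shrink, the low vertices are fixed and W is bounded. This proves (i). The sorted values are now nonincreasing, so every vertex that is not low has value at least L. This proves (ii). The value of a column in J decreases strictly infinitely often and tends to L, which gives (iii).

Finally, Lemma 1 shows that the sum of $\|x_h-x_c\|^2$ over all contractions is finite. □

**Lemma 5.** *Let f be continuous on ℝⁿ. In a collapsing run, all late steps are contractions, and the moving vertex tends to the centroid of the other n vertices. The initial simplices that admit a collapsing run form a null set.*

**Proof.** A late reflection would be followed by a change in another column. Hence all late steps are contractions, and $x_c$ is constant. Fix a late iteration and put $d=x_h-x_c$. After j further steps, $x_h$ and $x_r$ are the two points $x_c\pm2^{-j}d$. In particular, $f(x_c)=L$.

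In either kind of contraction, both $f(x_h)$ and $f_r$ are at least the accepted value, which exceeds L. Therefore

$$f(x_c+2^{-j}d)>f(x_c)\quad\text{and}\quad f(x_c-2^{-j}d)>f(x_c)\qquad(j\ge0).\tag{2}$$

The pairs $(x_c,d)$ satisfying (2) form a Borel set. Suppose that its section $E_d$ has positive measure for some d. By Steinhaus's theorem, the difference set $E_d-E_d$ contains a neighborhood of 0. Thus there are $x,x'\in E_d$ with $x'=x+2^{-j}d$ for some j. Applying (2) at both points gives $f(x)<f(x')<f(x)$, which is impossible.

By Fubini's theorem, (2) defines a null set. For each h, the linear map $S\mapsto(x_c,d)$ is surjective. The claim now follows from (P). □

**Theorem 2.** *Let f be any continuous function on ℝ².*

(i) *Every split run collapses: eventually two vertices are fixed, and the third converges to their midpoint by contractions.*

(ii) *For almost every initial triangle, every run for which the three limits exist satisfies $f_1^*=f_2^*=f_3^*$.*

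**Proof.** By Lemma 5, it suffices to show that |J| = 1 in a split run. Consider only iterations to which Lemma 4 applies. If two vertices have values below L, we are done. Otherwise, take the only such vertex as the origin. The values of the other two tend to L > f(0), so their norms are bounded away from zero.

If these two vertices are p and q, a reflection replaces q by p − q, or p by q − p. It therefore preserves the set

$$\{\pm p,\ \pm q,\ \pm(p-q)\}.\tag{3}$$

Consecutive reflections alternate between the two columns, and six of them restore the triangle, as observed in [4,6]. This would contradict the strict decrease of the sum of the vertex values. Hence there are infinitely many contractions.

Consider a late contraction, and let y be the nonzero vertex that it keeps. Then $x_c=y/2$. By Lemma 4, the accepted point is $y/2+o(1)$. After this step, (3) consists of ±y and four points of norm $\|y\|/2+o(1)$.

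At the next contraction, both the worst vertex x′ and the other nonzero vertex y′ belong to this set. Moreover, $y'=2x'+o(1)$ by Lemma 4. Hence $\|y'\|\ge\|y\|-o(1)$. Since ‖y‖ is bounded away from zero, this forces $y'=\pm y$ at all sufficiently late contractions.

Thus there is a point $y_0$ such that $y_0$ or $-y_0$ is a vertex at every late contraction. A discarded point cannot be accepted again, since all later accepted values are strictly smaller than its value. So one of $\pm y_0$ eventually remains a vertex forever. The origin is also fixed, and therefore |J| = 1. □

**Corollary 1.** *Let f be continuous and bounded below on ℝ². For almost every initial triangle, the following hold.*

(i) *Every run with finitely many shrinks has a common limit of the vertex values.*

(ii) *If f has bounded level sets, so does every run with finitely many expansions, and in particular every run of the restricted method.*

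**Proof.** Part (i) follows from Lemma 3 and Theorem 2. For (ii), it remains to consider runs with infinitely many shrinks. Here W → 0, because only expansions can increase W. The best value is nonincreasing, so the best vertex stays in a compact set. Uniform continuity near this set gives $f_3^{(k)}-f_1^{(k)}\to0$. □

**Remark 1.** In any dimension, $f_n^*<f_{n+1}^*$ implies |J| = 1. So for continuous f and almost every initial simplex, $f_n^*=f_{n+1}^*$ whenever all the limits exist.

The next two examples show that both restrictions in Theorem 2(ii) are needed. The first is of the type given in [7].

**Example 1.** Let $f(x,y)=(x^2-1)^2+y^2$, with initial vertices (±1, 0) and (0, 1). Every step is an inside contraction, and the limits are 0, 0, 1.

**Example 2.** The limits can fail to exist on an open set of initial triangles, even for a smooth bounded function. Let $f(x,y)=\varphi(x)$, so that only first coordinates matter. Put

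$$\lambda=\frac{1+\sqrt{33}}4,\qquad\mu=\frac{\lambda^2}2\approx1.4215,\qquad a=\frac{\lambda+\lambda^2}{\mu-1}.$$

Consider a cycle of two expansions followed by a shrink that keeps the order of the vertices. It acts linearly on triples ordered from best to worst, with eigenvalues 1, μ and $(1-\sqrt{33})^2/32\approx0.70$. It multiplies the triple $(a,\ a-1,\ a-(2\lambda+3)/4)$ by μ.

Starting from this triple, all evaluated points have the form $\mu^jp$ with j ≥ 0 and p in the following table. The second expansion point and the shrink points are the vertices of the next cycle.

| Point | p (rounded) | Assigned value at $\mu^jp$ |
|---|---|---|
| best vertex | 10.745 | $16^{-j}$ |
| second vertex | 9.745 | 2 |
| worst vertex | 9.151 | 3 |
| first $x_r$ | 11.338 | $16^{-j}/2$ |
| first $x_e$ | 12.431 | $16^{-j}/4$ |
| second $x_r$ | 13.431 | $16^{-j}/8$ |
| third $x_r$ | 16.960 | 4 |
| $x_{ic}$ | 12.298 | 4 |

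Dividing 13.431 and 16.960 by μ gives about 9.448 and 11.931. The eight numbers thus have distinct representatives in [9, 9μ) modulo powers of μ. For small ε, the intervals $\mu^j[p-\varepsilon,p+\varepsilon]$ are disjoint and form a locally finite family. Choose a smooth $\varphi:\mathbb R\to[0,4]$ that takes the assigned values on them.

These values force the stated cycle. An initial perturbation of size δ changes the points of cycle j by $O(\delta\mu^j)$, so all nearby triangles follow the same steps. In cycle j, the worst value takes both of the values 3 and $16^{-j}$. Hence it has no limit.

## 5. Convergence of the Function Values for Quasiconvex Functions

Recall that f is *quasiconvex* if all sets $C_t=\{x:f(x)\le t\}$ are convex. It is *strictly quasiconvex* if

$$f(\lambda x+(1-\lambda)y)<\max\{f(x),f(y)\}\qquad(x\ne y,\ 0<\lambda<1).$$

**Lemma 6.** *Let f be continuous and quasiconvex on ℝⁿ. In a split run, all late steps are reflections, and 3 ≤ |J| ≤ n.*

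**Proof.** By Lemma 4, there is an eventually fixed vertex b with f(b) < L. Thus |J| ≤ n, and b is an interior point of $C_L$. At each late step,

$$x_c=\tfrac1n b+\left(1-\tfrac1n\right)y,$$

where y is an average of vertices. By quasiconvexity, $f(y)\le f_{n+1}^{(k)}$.

Suppose that there are infinitely many contractions. Along a subsequence of them, y converges to a point of $C_L$. Since $C_L$ is convex and b is interior, $x_c$ converges to an interior point of $C_L$. By Lemma 4, $x_h$ has the same limit. This contradicts $f(x_h)>L$. Hence all late steps are reflections.

Consecutive reflections change different columns, so |J| ≥ 2. If J = {i, j}, the two columns alternate. For a suitable K, we then have $S^{(K+2s)}=S^{(K)}(T_iT_j)^s$. Since $G_J$ is compact, $(T_iT_j)^s\to I$ along some sequence s → ∞. Along it, the sum of the vertex values tends to its value at iteration K. This is impossible, because the sum decreases strictly at every step. □

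**Theorem 3.** *Let f be continuous, quasiconvex and bounded below on ℝⁿ, n ≥ 2. Then every run satisfies*

$$f_{n-1}^*=f_n^*=f_{n+1}^*.$$

*In particular, if n = 2, all vertex values converge to a common limit.*

**Proof.** The limits exist by Lemma 3. If the run is split, at least |J| of them equal L by Lemma 4, and |J| ≥ 3 by Lemma 6. □

Convex functions on ℝⁿ are continuous, so Theorem 3 contains Theorem 1.

**Remark 2.** Continuity cannot be omitted. Let f(0) = 0 and f = 1 elsewhere on ℝ². This function is quasiconvex. A triangle with a vertex at 0 shrinks forever, with values 0, 1, 1.

## 6. Convergence of the Function Values in Higher Dimensions

In this section, n ≥ 3 and f is continuous and quasiconvex. We show that a split run produces uncountably many limit simplices of a special kind. We then show that there are too few such simplices when |J| is small.

Let J be a proper set of column indices. For an infinite reduced word ω in the letters J, define

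$$P(\omega)=\{e_i:i\in J\}\cup\{z(w):w\text{ is a nonempty initial segment of }\omega\}.$$

Let $Z_J$ be the set of non-degenerate simplices S such that $SP(\omega)\subset\partial C_t$ for some such ω and some real t.

**Lemma 7.** *If S is a sufficiently late simplex of a split run, then $SQ\in Z_J$ for uncountably many $Q\in G_J$.*

**Proof.** By Lemma 6, the subsequent simplices are $SB_k$, where $B_k=T_{i_1}\cdots T_{i_k}\in G_J$ and $i_1i_2\cdots$ is a reduced word in J. Give the set of infinite reduced words the product topology. Let X be the set of subsequential limits of

$$(B_k,\ i_{k+1}i_{k+2}\cdots)\qquad(k\to\infty).$$

Then X is nonempty and compact. It is mapped into itself by the continuous map

$$\sigma(Q,\ j_1j_2\cdots)=(QT_{j_1},\ j_2j_3\cdots).$$

Let $(Q,\omega)\in X$. Every point of $SQP(\omega)$ is a limit of vertices in the columns J. Their values exceed L and tend to L, so this point lies on $\partial C_L$. Hence $SQ\in Z_J$.

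Take a minimal nonempty closed set $X_0\subset X$ with $\sigma(X_0)\subset X_0$. By minimality, the limit set of each orbit in $X_0$ is all of $X_0$. Thus, for $(Q,\omega)\in X_0$, there are nonempty initial segments w of ω with $QT_w$ arbitrarily close to Q. By Lemma 2, $QT_w\ne Q$.

The projection of $X_0$ to $G_J$ is therefore a nonempty compact set without isolated points. Such a set is uncountable. □

If $x\in\partial C_t$, then t = f(x). For each such x, choose a unit vector g(x) with

$$g(x)^T(x-y)\ge0\qquad(y\in C_t).\tag{4}$$

No regularity of this choice is required. The next lemma is a form of the standard cone criterion for rectifiability.

**Lemma 8.** *Fix $z_1,\dots,z_r\in H$. Let Z be the set of simplices S such that all $Sz_i$ lie on one set $\partial C_t$, where t may depend on S, and the matrices $g(Sz_i)z_i^T$ are linearly independent. Then Z is a countable union of Lipschitz images of bounded subsets of $\mathbb R^{N-r+1}$.*

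**Proof.** We use the Frobenius norm on matrices. Let $\gamma=(\gamma_1,\dots,\gamma_r)$ be vectors in ℝⁿ such that the matrices $\gamma_iz_i^T$ are independent. The linear map

$$A_\gamma Y=(\gamma_i^TYz_i)_{i=1}^r$$

has rank r. Let $\Pi_\gamma$ be the orthogonal projection onto its kernel. There is a constant $\kappa_\gamma>0$, locally bounded in γ, such that

$$\|Y\|\le\kappa_\gamma\left(\|\Pi_\gamma Y\|+\|A_\gamma Y\|_1\right).\tag{5}$$

Let $Z_\gamma$ consist of those $S\in Z$ for which

$$\sum_i\|g(Sz_i)-\gamma_i\|\,\|z_i\|\le\frac1{4\kappa_\gamma}.$$

The countably many sets $Z_\gamma$ with rational γ cover Z.

Take $S,S'\in Z_\gamma$, with levels t ≤ t′, and put Y = S′ − S. Since $C_t\subset C_{t'}$, inequality (4) gives $g(S'z_i)^TYz_i\ge0$ for all i. Hence the negative parts of the entries of $A_\gamma Y$ add up to at most $\|Y\|/(4\kappa_\gamma)$. Consequently,

$$\|A_\gamma Y\|_1\le\Big|\sum_i\gamma_i^TYz_i\Big|+\frac{\|Y\|}{2\kappa_\gamma}.$$

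Together with (5), this yields

$$\|Y\|\le2\kappa_\gamma\Big(\|\Pi_\gamma Y\|+\Big|\sum_i\gamma_i^TYz_i\Big|\Big).$$

So the map $S\mapsto(\Pi_\gamma S,\ \sum_i\gamma_i^TSz_i)$ is injective on $Z_\gamma$ and has a Lipschitz inverse. It takes values in a space of dimension N − r + 1. Splitting its image into bounded pieces finishes the proof. □

**Lemma 9.** *Let $S\in Z_J$, with corresponding word ω. Let ρ be the dimension of the span of the matrices $g(Sz)z^T$, $z\in P(\omega)$.*

(i) *If |J| = 3, then ρ ≥ 4.*

(ii) *If |J| = 4 and f is strictly quasiconvex, then ρ ≥ 7.*

**Proof.** (i) Let j be the first letter of ω. The vectors $e_i$ (i ∈ J) and z(j) are independent, since z(j) has a nonzero coordinate outside J. The normals are nonzero, so the four corresponding matrices are independent.

(ii) A supporting hyperplane of $C_t$ meets $C_t$ in only one point. Otherwise, the midpoint of two such points would have value below t and would be interior to $C_t$. Hence distinct points of $\partial C_t$ have distinct normals. In particular, the normals at any three distinct points span a space of dimension at least two.

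Renumber the columns so that J = {1, 2, 3, 4} and the letters occurring in ω first appear in the order 1, 2, …. For p = 2, 3, 4, put

$$E_p=\operatorname{span}\{e,e_1,\dots,e_p\}.$$

This space has dimension p + 1 and is invariant under $T_1,\dots,T_p$. It consists of the vectors whose coordinates $p+1,\dots,n+1$ are equal.

Let $\rho_2$ be the dimension of the span of the matrices with $z\in P(\omega)\cap E_2$. For p = 3, 4, let $\rho_p$ be the dimension of the span of the normals g(Sz) with $z\in P(\omega)\cap(E_p\setminus E_{p-1})$. Passing to the quotients $(\mathbb R^n\otimes E_p)/(\mathbb R^n\otimes E_{p-1})\cong\mathbb R^n$, we obtain

$$\rho\ge\rho_2+\rho_3+\rho_4.$$

The points $e_3$ and $e_4$ show that $\rho_3,\rho_4\ge1$. Let Γ be the orbit of $e_1$ under $G_{\{1,2\}}$. It is a circle in $E_2\cap H$, and it contains $e_2$ and all z(w) with w in the letters 1, 2.

*Case 1: ω contains at least three letters.* The points $e_1,e_2,z(1),z(12)$ are distinct points of Γ. Any three of them are linearly independent. Hence they satisfy a unique linear relation up to scaling, and all four of its coefficients are nonzero.

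In a linear relation among the four corresponding matrices, each row gives a multiple of this relation. A nontrivial relation would thus make all four normals parallel, which is impossible. Hence $\rho_2\ge4$.

Let p ∈ {3, 4} be the largest letter of ω. Write $\omega=up\omega'$, where u contains only letters smaller than p. For every initial segment v of ω′, coordinates p and n + 1 of z(pv) differ by Lemma 2. Therefore

$$z(upv)=T_uz(pv)\in E_p\setminus E_{p-1}.$$

These are infinitely many distinct points, so $\rho_p\ge2$. It follows that ρ ≥ 4 + 2 + 1.

*Case 2: ω = 1212⋯.* By Lemma 2, the rotation $T_1T_2$ has infinite order. Hence $P(\omega)\cap\Gamma$ is dense in Γ, and $S\Gamma\subset\partial C_t$. Parametrize Γ by

$$z_\theta=o+a\cos\theta+b\sin\theta,$$

where o, a, b are independent, and put $g_\theta=g(Sz_\theta)$. The function $\theta'\mapsto g_\theta^TSz_{\theta'}$ has its unique maximum on the circle at θ. Consequently,

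$$(g_\theta^TSa,\ g_\theta^TSb)=\lambda_\theta(\cos\theta,\sin\theta),\qquad\lambda_\theta>0.$$

So one fixed linear map sends each $g_\theta z_\theta^T$ to

$$\lambda_\theta(\cos\theta,\sin\theta)^T(1,\cos\theta,\sin\theta).$$

Apart from the factor $\lambda_\theta$, the entries of this matrix span the trigonometric polynomials of degree at most two. This space has dimension five, also when restricted to an infinite set of angles. Hence $\rho_2\ge5$ and ρ ≥ 5 + 1 + 1. □

We use the following consequence of the area formula (see [10], Chapter 3). If Φ is a Lipschitz map from a bounded subset of $\mathbb R^N$ to $\mathbb R^N$, then almost every point has only finitely many preimages. Indeed, Φ extends to a Lipschitz map on a ball, and the integral of the number of preimages equals the finite integral of $|\det D\Phi|$.

**Theorem 4.** *Let f be continuous, quasiconvex and bounded below on ℝⁿ. For almost every initial simplex, every run has the following properties.*

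(i) *If n ≥ 3, then $f_{n-2}^*=\dots=f_{n+1}^*$.*

(ii) *If n ≥ 4 and f is strictly quasiconvex, then $f_{n-3}^*=\dots=f_{n+1}^*$.*

*In particular, for almost every initial simplex, all vertex values have a common limit if n = 3, or if n = 4 and f is strictly quasiconvex.*

**Proof.** By Lemmas 3, 4 and 6, it suffices to exclude split runs with |J| = 3, and also those with |J| = 4 in the strict case. Fix such a set J and put $m=\dim G_J$. By (1), m = 3 or m = 6, respectively.

By Lemma 9, every $S\in Z_J$ belongs to one of the sets of Lemma 8 with r = m + 1 and rational points $z_i$. Hence $Z_J$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^{N-m}$. The group $G_J$ is covered by finitely many Lipschitz images of bounded subsets of $\mathbb R^m$.

Apply the area formula, in these parametrizations, to the map

$$Z_J\times G_J\to\mathbb R^N,\qquad(S',Q)\mapsto S'Q^{-1}.$$

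It shows that, for all S outside a null set $\mathcal N_J$, only countably many $Q\in G_J$ satisfy $SQ\in Z_J$. By Lemma 7, every split run with this set J enters $\mathcal N_J$. Principle (P) completes the proof. □

Lemma 7 also gives a result in every dimension. Let $\mathcal C_n$ be the space of convex functions on ℝⁿ, with the topology of locally uniform convergence. It is completely metrizable.

**Theorem 5.** *For every n ≥ 3, there is a dense $G_\delta$ subset of $\mathcal C_n$ such that, for each f in it, the vertex values have a common limit in every run from every non-degenerate initial simplex.*

**Proof.** Fix distinct rational points $z_0,\dots,z_{N+1}\in H$ and a compact set $\mathcal K$ of non-degenerate simplices. Let $\mathcal F$ be the set of $f\in\mathcal C_n$ such that

$$f(Sz_0)=\dots=f(Sz_{N+1})\quad\text{for some }S\in\mathcal K.$$

This set is closed. We show that it has empty interior.

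Smooth strongly convex functions are dense in $\mathcal C_n$. Let $f_0$ be one of them. Choose a smooth compactly supported function χ that equals 1 near all points $Sz_i$ with $S\in\mathcal K$. Let $\mathcal P$ be the space of polynomials of degree at most N + 1, and put $f_p=f_0+\chi p$ for $p\in\mathcal P$. This function is convex for small p.

For S in a neighborhood of $\mathcal K$, consider the smooth map

$$(S,p)\mapsto\big(f_p(Sz_i)-f_p(Sz_0)\big)_{i=1}^{N+1}.$$

The N + 2 points $Sz_i$ are distinct, so polynomial interpolation shows that the derivative with respect to p is surjective. The zero set is thus a manifold of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ is null. Hence $f_p\notin\mathcal F$ for some arbitrarily small p.

The convex functions satisfying $\min_{\|x\|=R}f(x)>f(0)$ for some R > 0 are bounded below. They form an open set, which is dense because it contains $f+\varepsilon\|x\|^2$ for every convex f and ε > 0. Remove from it all the sets $\mathcal F$, with $\mathcal K$ running through a countable compact exhaustion of the non-degenerate simplices. By Baire's theorem, a dense $G_\delta$ set remains.

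For f in this set, the limits exist by Lemma 3. By Lemma 2, each P(ω) contains infinitely many rational points, so every $Z_J$ is empty. By Lemma 7, no run is split. □

## 7. Conclusions and Open Questions

For continuous functions in the plane, the collapse of one vertex onto the midpoint of a fixed edge is the only source of distinct finite limits. Quasiconvexity excludes it for every initial triangle. Without any convexity, it is excluded for almost every initial triangle.

For continuous quasiconvex functions in higher dimensions, distinct limits require an infinite tail of reflections involving at least three vertices. Theorems 4 and 5 exclude such tails under their stated conditions. We do not claim that their exceptional sets are empty. The proof of Theorem 4 needs $\rho\ge\dim G_J+1$. For |J| = 5 this means ρ ≥ 11, which the argument of Lemma 9 does not provide.

We leave three questions open.

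1. Is strict quasiconvexity needed in Theorem 4 when n = 4?
2. If f is strictly convex and bounded below on ℝ⁵, is there a common limit for almost every initial simplex?
3. Can the vertex values oscillate on an open set of initial triangles, as in Example 2, when f is continuous with bounded level sets?
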